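# Robust but Not Certifiable: Generalization Certificates and Adaptive Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robustness certificate is a number, computed from possibly poisoned data, that bounds the test loss with high probability under every data distribution. Without poisoning, a holdout set certifies any learner. We show that this fails against a poisoner who sees the sample, and we determine what replaces it. Up to a factor two in the poisoning budget and additive slack of the order of that budget, certifying from $n$ samples is equivalent to resisting attacks aimed at $\Theta(n)$ known test points. This can cost far more data than robustness itself. In the Gaussian model of Schmidt et al., a sample size independent of the dimension $d$ gives small error against every poisoning fraction below $1/2$. Certification instead has a sharp threshold. Below it, a constant number of samples suffices. Above it, $\Theta(\sqrt d)$ samples are needed to certify anything better than random guessing, even when the data are clean. For $b$-bit records, the worst-case overhead of certification is a factor $b$, up to a logarithm. Finally, when the Gaussian signal is weak, poisoning raises the cost of learning itself from $O(\log d)$ to $d^{1/2-o(1)}$ samples.

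## 1. Introduction

A model trained on untrusted data should come with evidence that it will perform well. Bennouna, Lucas and Van Parys (2023) made this demand precise. They asked for a training procedure whose reported loss bounds the test loss in the presence of evasion, poisoning and statistical error together. We study how much data such a guarantee requires.

**Evasion.** Perturbations of test points can make learning much harder. Schmidt et al. (2018) gave a Gaussian model in which they raise the sample size from $O(1)$ to about $\sqrt d$. They are no statistical obstacle to certification, however. The adversarial loss of a trained model is a bounded mean, and a holdout set estimates it.

**Poisoning.** An *oblivious* poisoner moves the distribution by $\alpha$ in total variation before sampling. A holdout set still works, at an additive cost $\alpha$. An *adaptive* poisoner sees the sample and then replaces a fraction $\alpha$ of it (Bshouty et al., 2002). The poisoned training points can now depend on the held-out points, which destroys the independence on which validation rests.

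**Certificates.** The holistic robust (HR) loss of Bennouna et al. (2023) withstands adaptive poisoning because it bounds the test loss of all models at once. Its failure probability is at most $(4/\epsilon)^{M}e^{-rn}$, where $M$ is the covering number of the data domain at a margin $\epsilon$ and $r$ is a robustness parameter. This bound is informative only when $rn$ exceeds $M$, which is typically exponential in the dimension.

Uniformity over all models is more than one needs. Suppose that some learner does resist poisoning on the task at hand, using few samples. Can comparable performance be certified from a comparable number of samples? We show that in general it cannot.

### 1.1 Contributions

We first characterize certification (Section 3). We give a certificate for an arbitrary learner and evasion set whose confidence involves neither the model class nor the size of the domain. It is small whenever the learner resists poisoning aimed at a known batch of test points. Conversely, every valid certification procedure, however designed, yields a learner with this property.

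Second, we determine the worst-case cost (Section 4). On $b$-bit records, a robust learner that uses $m$ samples can be certified from $O(mb)$ samples by a counting argument. We prove that $\Omega(mb/\log m)$ samples can be necessary for every certification procedure. The right dependence on the size of the domain is therefore logarithmic, and it cannot be removed.

Finally, we treat the Gaussian model of Schmidt et al., with class means $\pm\mu$ and $\|\mu\|^2=\rho\sqrt d$ (Section 5). Let $\Phi$ be the standard normal distribution function, and put
$$\alpha^\star=1-\frac1{2\Phi(\rho)},\qquad \kappa=\arcsin\frac{\alpha}{1-\alpha}.$$

| Task | Sample size |
|---|---|
| Learning without poisoning | $O(\rho^{-2})$ |
| Learning under poisoning, $\alpha<1/2$ | roughly $\min\{e^{\kappa^2/\rho^2},\sqrt d\}$ |
| Certifying, fixed $\rho$ and $\alpha<\alpha^\star$ | independent of $d$ |
| Certifying, fixed $\rho$ and $\alpha^\star<\alpha<1/2$ | $\Theta(\sqrt d)$ |

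The attacks behind the Gaussian lower bounds change no label and no inner product between training points. The poisoned data set is a rotated copy of the clean one.

### 1.2 Related work

**Robust generalization.** The HR certificate builds on Bennouna et al. (2022). For evasion alone, Montasser (2026) and Hanneke and Shaeiri (2026) show that robustness has no distribution-free statistical cost for VC classes. Our proof of Theorem 3.1 compares the actual adversary with one that does not move with the data being averaged. Related comparisons appear in Montasser's analysis and in the adversary-shift decomposition of Bennouna et al. (2023).

**Certified poisoning defenses.** Steinhardt et al. (2017) bound the damage to sanitized convex learners, assuming that training and test losses are close. Levine and Feizi (2021) certify individual predictions by voting. Chen et al. (2022) and Sosnin et al. (2026) bound worst-case performance on a given test set. Hanneke et al. (2022) and Wang et al. (2022) study the limits of learning under attacks on a single target. We show that guarantees for a batch of targets suffice for a population certificate, and are also necessary.

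**Adaptive and oblivious adversaries.** Blanc and Valiant (2025) reduce adaptive to oblivious corruption by subsampling, at a cost polynomial in the sample size and the logarithm of the domain size. Separations between the two are known for Gaussian mean testing (Canonne et al., 2023) and distribution learning (Lechner et al., 2025). Our main separation keeps the adaptive adversary fixed and compares learning with certifying.

**Limits of validation.** Gastpar et al. (2024) and Luo and Barber (2024) give limits on evaluating a fixed algorithm from clean data. In their settings, a modest holdout set still certifies a trained model. Our lower bounds replace a distribution by a finite sample from it, a device used for testable learning by Gollakota et al. (2023). The Fourier arguments of Section 5 follow work on mean-shift contamination (Cai and Jin, 2010; Kotekal and Gao, 2024), where the order of the one-dimensional rate is known.

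## 2. Preliminaries: Certifying under corruption

Let $\ell(\theta,z)\in[0,1]$ be the loss of a model $\theta$ at a point $z\in\mathcal Z$. Let $\ell^{\mathcal N}(\theta,z)$ be its supremum over the perturbations of $z$ allowed by an arbitrary evasion set $\mathcal N$. Models may be randomized, in which case $\ell^{\mathcal N}$ is averaged over the draw of the model. Write
$$\mathcal L_{\mathcal D}(\theta)=\mathbb E_{\mathcal D}[\ell^{\mathcal N}(\theta,Z)],$$
and write $\mathcal L_W(\theta)$ for the corresponding average over a tuple $W$.

Let $B_\alpha(S)$ be the set of tuples that differ from $S$ in at most a fraction $\alpha$ of positions. An **$\alpha$-poisoner** is a randomized map $S\mapsto\tilde S\in B_\alpha(S)$. It may depend on $\mathcal D$ and on the defender's algorithm, but not on the defender's random coins.

A **certifier** maps $\tilde S$ to a model $\hat\theta$ and a number $\hat c\in[0,1]$. It is **$(\alpha,\delta)$-valid** if
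$$\Pr\big(\mathcal L_{\mathcal D}(\hat\theta)>\hat c\big)\le\delta$$
for every $\mathcal D$ and every $\alpha$-poisoner, where $S\sim\mathcal D^n$. HR training provides a guarantee of this form. A certifier may be designed to make $\hat c$ small on a particular family of distributions, but it must be valid on all of them.

A **learner** $A$ maps $m$ points to a model. For independent $T\sim\mathcal D^m$ and $W\sim\mathcal D^k$, define its *poisoned loss* and its *$k$-target loss* by
$$\mathcal R^\alpha(A,\mathcal D)=\mathbb E\sup_{T'\in B_\alpha(T)}\mathcal L_{\mathcal D}(A(T')),\qquad \mathcal T_k^\alpha(A,\mathcal D)=\mathbb E\sup_{T'\in B_\alpha(T)}\mathcal L_W(A(T')).$$
In the second quantity the poisoner knows the $k$ test points but must use one attack for all of them. Jensen's inequality gives $\mathcal R^\alpha\le\mathcal T^\alpha_k$.

Data spaces are standard Borel, and we assume that suprema and near-maximizers are measurable. In proofs we treat suprema as attained. Otherwise one takes near-maximizers and passes to the limit.

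## 3. Certificates and targeted attacks

The actual poisoner may tailor the training set to the validation set. However, the poisoning that does the most harm to the *population* loss depends only on the clean training set and on $\mathcal D$. Validation is therefore reliable for that poisoning. We cannot identify it, but we can maximize over a set that contains it.

> **Algorithm 1: Worst-case validation**
>
> **Specification:** a learner $A$, sizes $m+k=n$, parameters $\alpha,\gamma,r>0$, and $s\in\{1,2\}$. Put $\bar\alpha=\alpha+\gamma$.
>
> 1. Randomly permute the data and split it into $\tilde T$ of size $m$ and $\tilde V$ of size $k$.
> 2. Output $\hat\theta=A(\tilde T)$ and
> $$\hat c=\min\Big\{1,\ \sup_{T'\in B_{s\bar\alpha}(\tilde T)}\mathcal L_{\tilde V}(A(T'))+\bar\alpha+\sqrt{r/2}\Big\}.$$

For a single model, $\mathcal L_{\tilde V}+\bar\alpha+\sqrt{r/2}$ is the bound on the HR loss given by Pinsker's inequality. Algorithm 1 takes its worst case over nearby training sets.

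**Theorem 3.1 (Dimension-free certificate).** *Algorithm 1 is $(\alpha,\delta)$-valid with*
$$\delta=P_s\,e^{-rk}+e^{-2\gamma^2m}+e^{-2\gamma^2k},\qquad P_1=2^m,\quad P_2=1.$$
*If the data come from $\mathcal D$ through a $\beta$-poisoner, then*
$$\mathbb E\hat c\le \mathcal T_k^{s\bar\alpha+\beta+\gamma}(A,\mathcal D)+\bar\alpha+\beta+\sqrt{r/2}+e^{-2\gamma^2m}.$$

The choice $s=2$ allows a small validation set, while $s=1$ searches a smaller ball. We will use $s=1$ with $\gamma\le1/2$, $r=2\gamma^2$ and $m\le\gamma^2k$. The certifier is then valid with $\delta=3e^{-2\gamma^2m}$, and
$$\mathbb E\hat c\le\mathcal T_k^{\alpha+\beta+2\gamma}(A,\mathcal D)+\alpha+\beta+2\gamma+3e^{-2\gamma^2m}.\tag{1}$$

It may seem wasteful to guard against an attacker who knows the test points. But a certifier cannot rule out that the whole population consists of $O(n)$ points, all known to the poisoner. The poisoner can afford to remove the duplicates that would reveal this.

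**Theorem 3.2 (Converse).** *Consider any $(\alpha,\delta)$-valid certifier on $n$ points, and let $A$ be the learner that returns its model. Suppose that $\mathbb E\hat c\le\epsilon$ under $\mathcal D$ for every $\alpha$-poisoner. Then, for $0<\gamma<\alpha$ and $k\ge n/\gamma^2$,*
$$\mathcal T_k^{\alpha-\gamma}(A,\mathcal D)\le\epsilon+\delta+2\gamma.$$

Thus resisting $\Theta(n)$ targets at budget about $\alpha$ is necessary for certification. By (1), resisting them at budget about $2\alpha$ is sufficient. Both proofs are in Appendix A.

## 4. The worst-case cost of certification

Suppose that $|\mathcal Z|\le2^b$. A learner on $m$ points then has at most $2^{mb}$ outputs, so
$$\mathcal T^\alpha_k\le\mathcal R^\alpha+\sqrt{mb/(2k)}.$$
This is the usual description-length argument (Dwork et al., 2015). Together with (1), it shows that $O(mb)$ samples certify a robust learner to any fixed accuracy and confidence, once $m$ is large. The next theorem shows that no method does much better in general.

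**Theorem 4.1.** *Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1)$. There is a constant $C$ with the following property. For all $m\ge C$ and $b\ge C\log^2m$, there is a family $\mathcal P$ of binary classification problems on $b$-bit records, with zero-one loss and no evasion, such that:*

*(a) One learner on $m$ points satisfies $\mathcal R^\beta(A,\mathcal D)\le2\beta+\eta$ for all $\beta$ and all $\mathcal D\in\mathcal P$.*

*(b) If $n\le mb/(C\log m)$, every $(\alpha,\delta)$-valid certifier has $\mathbb E\hat c\ge\frac12-\delta-\eta$ on clean data from some $\mathcal D\in\mathcal P$.*

In the construction, a single record can influence only a small part of the population. A poisoned record can nevertheless be fitted to about $b/\log m$ chosen points. The proof is in Appendix B.

## 5. The Gaussian model

Let $\mathcal D_\mu$ be the law of $(x,y)$, where $y$ is uniform on $\{\pm1\}$ and $x\sim N(y\mu,I_d)$. The mean is unknown and satisfies $\|\mu\|^2=\rho\sqrt d$ for a known $\rho\in(0,1]$. We use the zero-one loss, with no evasion unless stated.

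Write $v_i=y_ix_i$ for the signed training points and $w=yx$ for a signed test point. In high dimension, the scores $\langle v_i,w\rangle/\sqrt d$ are nearly independent $N(\rho,1)$ variables. Summing them classifies well once $n\gg\rho^{-2}$.

### 5.1 Learning under poisoning

A poisoner can give a poisoned score any mean. Against a fresh test point, however, that score remains Gaussian. Consider the *sine vote*
$$x\mapsto\operatorname{sign}\sum_i\sin\big(\omega\langle v_i,x\rangle/\|v_i\|\big).$$
A clean point contributes about $e^{-\omega^2/2}\sin(\omega\rho)$ to the expected margin, and no point contributes less than $-e^{-\omega^2/2}$. The clean points prevail when $(1-\alpha)\sin(\omega\rho)>\alpha$. This suggests a sample size of $e^{\kappa^2/\rho^2}$, and the constant in this exponent turns out to be optimal.

**Theorem 5.1 (Learning).** *Fix $\alpha\in(0,1/2)$, $\gamma\in(0,\kappa)$ and $\eta>0$. There is a constant $C$ such that the following hold for $d\ge C$ and $d^{-1/4}\le\rho\le1$.*

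*(a) If $n\ge C\min\{e^{(\kappa+\gamma)^2/\rho^2},\ \sqrt d/\rho\}$, some learner on $n$ points has $\mathcal R^\alpha(A,\mathcal D_\mu)\le\eta$ for every $\mu$.*

*(b) If $\rho\le1/C$ and $C\le n\le\min\{e^{(\kappa-\gamma)^2/\rho^2},\ \rho\sqrt d/C\}$, every learner on $n$ points has $\mathcal R^\alpha(A,\mathcal D_\mu)\ge\frac12-\eta$ for some $\mu$.*

Take $\rho=c/\sqrt{\log d}$ with $c$ small. Clean learning then takes $O(\log d)$ samples, while learning under poisoning takes $d^{1/2+o(1)}$. This is an analogue for poisoning of the evasion gap of Schmidt et al. (2018).

The attack in (b) preserves all labels and all inner products in the sample. The averaging classifier therefore has exactly the same holdout and cross-validation errors as on clean data, although its test error is near $1/2$.

### 5.2 Certifying under poisoning

Against known targets, the poisoner chooses the scores themselves and is no longer limited to Gaussian ones. The scores can be made symmetric as soon as $(1-\alpha)\Phi(\rho)\le1/2$, that is, as soon as $\alpha\ge\alpha^\star$.

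**Theorem 5.2 (Certification threshold).** *Fix $\rho\in(0,1]$, $\alpha\in(0,1/2)$, $\beta\ge0$ and $\delta,\eta>0$. There is a constant $C$ such that the following hold for $n,d\ge C$.*

*(a) If $\alpha+\beta<\alpha^\star$, some $(\alpha,\delta)$-valid certifier has $\mathbb E\hat c\le\alpha+\beta+\eta$ for every $\mu$ and every $\beta$-poisoner.*

*(b) If $\alpha+\beta<1/2$ and $n\ge C\sqrt d$, the same conclusion holds, even with Euclidean evasion attacks of radius $\|\mu\|/2$.*

*(c) If $\alpha>\alpha^\star$ and $n\le\sqrt d/C$, every $(\alpha,\delta)$-valid certifier has $\mathbb E\hat c\ge\frac12-\delta-\eta$ on clean data from some $\mathcal D_\mu$.*

Given any $\alpha\in(0,1/2)$, fix $\rho$ small enough that $\alpha^\star<\alpha$. By Theorem 5.1(a), a constant number of samples gives error $\eta$ against every poisoner. By Theorem 5.2(c), no model can be certified to beat random guessing until the sample size is of order $\sqrt d$.

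The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

## 6. Discussion & Conclusion

Under adaptive poisoning, being robust and being certifiably robust are different statistical tasks. The first requires resistance on the population. The second requires resistance on a known batch of test points comparable in size to the data set.

Our results are information-theoretic. The supremum in Algorithm 1 is hard to compute in general, although any upper bound on it preserves validity. The lower bounds use a poisoner who knows both the sample and the distribution. We leave open the critical case $\alpha=\alpha^\star$, the logarithm in Theorem 4.1, and the best budget ratio in the equivalence of Section 3.

## A. Proofs of the certificate and its converse

**Proof of Theorem 3.1.** Let $T,V$ be the clean versions of $\tilde T,\tilde V$. The split is independent of $(S,\tilde S)$, so $T$ and $V$ are independent samples from $\mathcal D$. By Hoeffding's inequality for sampling without replacement, each part has a poisoned fraction of at most $\bar\alpha$, except with probability $e^{-2\gamma^2m}+e^{-2\gamma^2k}$.

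Suppose that $s=2$. Let $T^\star$ maximize $\mathcal L_{\mathcal D}(A(\cdot))$ over $B_{\bar\alpha}(T)$. It is independent of $V$. Hence, except with probability $e^{-rk}$,
$$\mathcal L_{\mathcal D}(A(T^\star))\le\mathcal L_V(A(T^\star))+\sqrt{r/2}.\tag{2}$$
Outside the exceptional events, $\tilde T\in B_{\bar\alpha}(T)$ and $T^\star\in B_{2\bar\alpha}(\tilde T)$. Therefore
$$\mathcal L_{\mathcal D}(A(\tilde T))\le\mathcal L_{\mathcal D}(A(T^\star))\le\mathcal L_{\tilde V}(A(T^\star))+\bar\alpha+\sqrt{r/2},$$
which gives $\mathcal L_{\mathcal D}(\hat\theta)\le\hat c$.

Suppose that $s=1$. For each $E\subseteq[m]$, let $T^\star_E$ maximize $\mathcal L_{\mathcal D}(A(\cdot))$ among tuples that agree with $T$ outside $E$. Inequality (2) holds for all these tuples, except with probability $2^me^{-rk}$. Now take $E$ to be the set of poisoned positions. Then $\tilde T$ is one of the competitors of $T_E^\star$, and $T^\star_E\in B_{\bar\alpha}(\tilde T)$. The same chain of inequalities applies.

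For the bound on $\mathbb E\hat c$, note that $B_{s\bar\alpha}(\tilde T)\subseteq B_{s\bar\alpha+\beta+\gamma}(T)$ except with probability $e^{-2\gamma^2m}$. Also, $\sup_\theta(\mathcal L_{\tilde V}(\theta)-\mathcal L_V(\theta))$ is at most the poisoned fraction of $\tilde V$, whose mean is at most $\beta$. ∎

All our lower bounds on certificates use the following lemma.

**Lemma A.1.** *Let $(S,W)$ be an exchangeable tuple of $n+k$ points, and let $\tilde S$ be any $n$-tuple jointly distributed with it. Run an $(\alpha,\delta)$-valid certifier on $\tilde S$. For $0<\gamma<\alpha$,*
$$\mathbb E\hat c\ge\mathbb E\mathcal L_W(\hat\theta)-\delta-\frac{2n}{\gamma k}-\Pr\big(\tilde S\notin B_{\alpha-\gamma}(S)\big).$$

*Proof.* Let $\pi$ be an independent uniform permutation of $[n+k]$. Form a tuple $U$ by placing the $i$-th entry of $(S,W)$ at position $\pi(i)$. By exchangeability, $U$ is independent of $\pi$.

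For $i\le n$, with probability $(i-1)/(n+k)$ choose $I_i$ uniformly from $\pi(1),\dots,\pi(i-1)$. Otherwise set $I_i=\pi(i)$. Given the earlier indices, $I_i$ is uniform on $[n+k]$. Hence, given $U$, the tuple $S^\circ=(U_{I_i})_{i\le n}$ is an i.i.d. sample from the empirical distribution of $U$. It differs from $S$ in at most $n^2/(2k)$ positions on average. Markov's inequality gives
$$p:=\Pr\big(\tilde S\notin B_\alpha(S^\circ)\big)\le\frac{n}{2\gamma k}+\Pr\big(\tilde S\notin B_{\alpha-\gamma}(S)\big).$$

For each value of $U$, define an $\alpha$-poisoner as follows. On input $S^\circ$, draw $\tilde S$ from its conditional law given $(U,S^\circ)$. Return $\tilde S$ if it is within budget, and $S^\circ$ otherwise. Apply validity to the empirical distribution of $U$ and average over $U$. This gives $\Pr(\mathcal L_U(\hat\theta)>\hat c)\le\delta+p$.

Thus $\mathbb E\hat c\ge\mathbb E\mathcal L_U(\hat\theta)-\delta-p$. The claim follows from $\mathcal L_U\ge\mathcal L_W-n/k$. ∎

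**Proof of Theorem 3.2.** Draw $(S,W)\sim\mathcal D^{n+k}$, and let $\tilde S$ maximize $\mathcal L_W(A(\cdot))$ over $B_{\alpha-\gamma}(S)$. A poisoner for $\mathcal D$ can implement this by drawing $W$ privately, so $\mathbb E\hat c\le\epsilon$. Apply Lemma A.1. ∎

## B. Proof of the worst-case lower bound

Put $\epsilon=\alpha\eta/20$ and $J=\lceil\epsilon^3m\rceil$. Choose a prime $q\in[m/\epsilon,2m/\epsilon]$ and let $d=\lfloor b/(3\log_2q)\rfloor$. In this appendix, asymptotic notation refers to $C\to\infty$. Our assumptions give $d/\log m\to\infty$ and $n/m=o(d)$.

**The family.** A distribution in $\mathcal P$ is specified by pairwise linearly independent *keys* $a_1,\dots,a_J\in\mathbb F_q^d$. To draw a record, choose a *displayed type* $t\in[J]$, a *hidden type* $\tau\in[J]$ and a label $y\in\{\pm1\}$ independently and uniformly. Then choose a *query* $x$ uniformly subject to $\langle a_\tau,x\rangle=y$. The covariate is $(t,a_t,x)$. A record fits in $b$ bits.

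**Proof of Theorem 4.1(a).** On a test query $x$, a training record with key $a$ votes for $\langle a,x\rangle$ if this value is $\pm1$, and abstains otherwise. The learner takes the majority.

Consider a test point of hidden type $\tau$. A key not proportional to $a_\tau$ votes with probability $2/q$. So, except with probability $2m/q\le2\epsilon$, only copies of $a_\tau$ and $-a_\tau$ vote. The former are right and the latter are wrong. Call the difference of their counts the margin of $\tau$.

By Chebyshev's inequality, a given clean margin is below $(1-\epsilon)m/J$ with probability at most $J/(\epsilon^2m)\le2\epsilon$. Each replacement lowers the margins by at most two in total. Among the types with margin at least $(1-\epsilon)m/J$, at most $2\beta J/(1-\epsilon)$ can therefore be brought to a nonpositive margin. For $\beta\le1/2$, the error is at most $2\beta/(1-\epsilon)+4\epsilon\le2\beta+\eta$. For larger $\beta$ the claim is trivial. ∎

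**Lemma B.1.** *Let $H_1,\dots,H_u\subseteq\mathbb F_q^d$ be affine subspaces of codimension at most one, with $u\le d/2$, and let $c_1,\dots,c_u\in\mathbb F_q$. The following experiments are within total variation $dq^{1-d/2}$.*

1. *Draw independent uniform $x_j\in H_j$. Then draw $a$ uniformly subject to $\langle a,x_j\rangle=c_j$ for all $j$.*
2. *Draw $a$ uniformly. Then draw independent uniform $x_j\in H_j$ subject to $\langle a,x_j\rangle=c_j$.*

*Infeasible draws may be defined arbitrarily.*

*Proof.* Consider solutions in which the $x_j$ are linearly independent and $\langle a,\cdot\rangle$ is nonconstant on every $H_j$. Both experiments give each such solution probability $q^{u-d}/\prod_j|H_j|$. In the second experiment, $\langle a,\cdot\rangle$ is constant on a given $H_j$ with probability at most $q^{1-d}$. Otherwise, $x_j$ lies in the span of its predecessors with probability at most $q^{j-1}/q^{d-2}$. A union bound finishes the proof. ∎

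**Proof of Theorem 4.1(b).** Draw the keys independently and uniformly. They define a member of $\mathcal P$ with probability $1-o(1)$. Draw a sample $S$ and a tuple $W$ of $k=\lceil n/\epsilon\rceil$ targets.

*The attack.* Choose a uniform set $E$ of $\lceil\epsilon J\rceil$ types. Give each target whose hidden type is outside $E$ an independent uniform *decoy type* $\sigma\in E$. For each $t\in E$, draw a new key $\tilde a_t$ uniformly subject to two kinds of constraints:

- $\langle\tilde a_t,x\rangle=y$ for every sample record of hidden type $t$;
- $\langle\tilde a_t,x\rangle=-y$ for every target with decoy type $t$.

Obtain $\tilde S$ by replacing each displayed copy of $a_t$ with $\tilde a_t$. The expected changed fraction is at most $2\epsilon$, so $\Pr(\tilde S\notin B_{\alpha/2}(S))\le4\epsilon/\alpha$.

*The resulting law.* The number of constraints on any old or new key is dominated by a binomial variable of mean $(n+k)/|E|=o(d)$. By the Chernoff bound, all these numbers are at most $d/2$, except with probability $2Je^{-d/4}=o(1)$.

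Condition on $E$, on all types and labels, and on the keys outside $E$. First apply Lemma B.1 to each old key $a_t$ with $t\in E$. Once these keys are forgotten, their queries may be treated as independent and uniform. Then apply the lemma to each new key. The groups of queries for different new keys are disjoint.

Up to total variation $o(1)$, we obtain the following description. The final keys, which we again call $a_1,\dots,a_J$, are independent and uniform. The tuple $\tilde S$ is a clean sample for these keys. A target with hidden type $\tau\notin E$ and decoy type $\sigma$ has a query that is uniform subject to
$$\langle a_\tau,x\rangle=y,\qquad\langle a_\sigma,x\rangle=-y.$$

*Symmetry.* Call a target good if its displayed and hidden types are distinct and both outside $E$. This has probability at least $1-4\epsilon-1/J$, and a good target displays no forgotten key. Given that a target is good, and averaging over $E$, its triple $(t,\tau,\sigma)$ is uniform among triples of distinct types. The map $(\tau,\sigma,y)\mapsto(\sigma,\tau,-y)$ preserves the joint law. It leaves $\tilde S$ and the target's covariate unchanged and flips the label.

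Every model computed from $\tilde S$ therefore errs on a good target with probability $1/2$. So $\mathbb E\mathcal L_W(\hat\theta)\ge\frac12-2\epsilon-o(1)$. Lemma A.1 with $\gamma=\alpha/2$ gives
$$\mathbb E\hat c\ge\tfrac12-\delta-2\epsilon-8\epsilon/\alpha-o(1).$$
Since $\tilde S$ is within total variation $o(1)$ of a clean sample from a random member of $\mathcal P$, the claim follows. ∎

## C. Upper bounds in the Gaussian model

We use two standard facts about an $m\times d$ standard Gaussian matrix $\Xi$ (Davidson and Szarek, 2001):
$$\Pr\big(\|\Xi\|_{\rm op}>\sqrt m+\sqrt d+t\big)\le e^{-t^2/2},\qquad \mathbb E\|\Xi\|^2_{\rm op}\le3(m+d).$$
The estimator in the next lemma is a version of the resilience method of Steinhardt et al. (2018).

**Lemma C.1.** *For $\alpha'<1/2$ there is a constant $K$ with the following property. If $K(1+d/m)\le\|\mu\|^2$, some learner on $m$ points satisfies*
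$$\mathcal T_k^{\alpha'}(A,\mathcal D_\mu)\le\frac K{\|\mu\|^2}+\frac{K(1+d/m)(1+d/k)}{\|\mu\|^4}+e^{-d/2}$$
*for all $k$, even with Euclidean evasion of radius $\|\mu\|/2$.*

*Proof.* The learner finds a vector $\nu$ and a set $I$ of at least $(1-\alpha')m$ indices such that the matrix with rows $\tilde v_i-\nu$, $i\in I$, has operator norm at most $2(\sqrt m+\sqrt d)$. It predicts $\operatorname{sign}\langle\nu,x\rangle$. If no such pair exists, its output is arbitrary.

Except with probability $e^{-d/2}$, the clean noise matrix obeys this norm bound. Then $\mu$, together with the unpoisoned indices, is feasible. Any feasible $I$ contains at least $(1-2\alpha')m$ unpoisoned indices. Subtracting the two matrices on these rows gives
$$\|\nu-\mu\|^2\le\frac{32(1+d/m)}{1-2\alpha'}\le\frac{\|\mu\|^2}{100}$$
for large $K$, simultaneously for all poisonings.

A signed target $w_j=\mu+\xi_j$ can be misclassified after evasion only if $\langle\nu,w_j\rangle\le\|\nu\|\|\mu\|/2$. This forces $|\langle\nu,\xi_j\rangle|\ge\|\mu\|^2/3$. If $\Xi$ has rows $\xi_j$, the fraction of such targets is at most
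$$\frac{18}{k\|\mu\|^4}\Big(\sum_j\langle\mu,\xi_j\rangle^2+\|\nu-\mu\|^2\|\Xi\|^2_{\rm op}\Big).$$
Insert the first bound on $\|\nu-\mu\|^2$ and take expectations. ∎

**Proof of Theorem 5.2(b).** Choose $\gamma\le\eta/8$ with $\alpha'=\alpha+\beta+2\gamma<1/2$. Take $m=\lfloor\gamma^2n/2\rfloor$ and $k=n-m$. Since $\|\mu\|^2=\rho\sqrt d$ and $n\ge C\sqrt d$, Lemma C.1 applies for large $C$, and its bound tends to zero as $C\to\infty$. So does $3e^{-2\gamma^2m}$. Apply (1). ∎

**Proof of Theorem 5.2(a).** Choose $\gamma\le\eta/8$ with $\alpha'=\alpha+\beta+2\gamma<\alpha^\star$. Then $g:=(1-\alpha')\Phi(\rho)-\frac12$ is positive. Let $m$ be a large constant and $k=n-m\ge m/\gamma^2$. Use the majority vote of the classifiers $\operatorname{sign}\langle v_i,x\rangle$.

Suppose that the poisoned positions lie in a set $E$ of size $\lfloor\alpha'm\rfloor$. A signed target $w$ can then be misclassified only if it belongs to
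$$F_E=\big\{w:\ \#\{i\notin E:\langle v_i,w\rangle>0\}\le m/2\big\}.$$
There are at most $2^m$ such sets, and they depend only on the clean training data. The sub-Gaussian maximal inequality gives
$$\mathcal T_k^{\alpha'}\le\mathbb E\max_E\Pr(w\in F_E\mid T)+\sqrt{m/(2k)}.$$
Given $T$, the vector $(\langle v_i,w\rangle/\sqrt d)_{i\le m}$ is Gaussian. As $d\to\infty$, its mean and covariance converge in probability to $\rho\mathbf 1$ and $I_m$. The first term therefore converges to
$$\Pr\big(\mathrm{Bin}(m-\lfloor\alpha'm\rfloor,\Phi(\rho))\le m/2\big)\le e^{-2g^2m}.$$
The second term is at most $\gamma$. Choose $m$ large, then $d$ large, and apply (1). ∎

**Proof of Theorem 5.1(a).** If $n\ge C\sqrt d/\rho$, use Lemma C.1 with $m=n$ and $k\to\infty$, together with $\mathcal R^\alpha\le\mathcal T_k^\alpha$.

Otherwise $Ce^{(\kappa+\gamma)^2/\rho^2}\le n<C\sqrt d/\rho$. In particular $n\le d^2$ and $1/\rho=O(\sqrt{\log d})$. Fix $\kappa<\kappa'<\min\{\kappa+\gamma,\pi/2\}$, and put $\omega=\kappa'/\rho$ and $\tau=(\log d)/\sqrt d$. Then $e^{\omega^2}\le(\sqrt d/\rho)^c$ for a constant $c<1$. So, as $d\to\infty$,
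$$e^{\omega^2}/n\le1/C,\qquad\tau e^{\omega^2}=o(1).\tag{3}$$

The learner discards zero vectors and normalizes the other signed points to unit vectors $e_i$. While some pair has $|\langle e_i,e_j\rangle|>\tau$, it discards both members. It predicts the sign of
$$F(x)=\sum_{i\text{ retained}}\sin(\omega\langle e_i,x\rangle).$$

Gaussian tail bounds and a union bound show that, with probability $1-o(1)$, all clean points satisfy
$$\|v_i\|=(1+o(1))\sqrt d,\qquad\langle e_i,\mu\rangle=(1+o(1))\rho,\qquad|\langle e_i,v_j\rangle|\le\tfrac12\log d\quad(j\ne i).$$
On this event, every discarded pair contains a poisoned point.

Fix any poisoning. Since $F$ is odd, $yF(x)=F(w)$ with $w\sim N(\mu,I_d)$. Each poisoned point either contributes one term to $F$ or causes the removal of at most one clean term. Hence
$$\mathbb EF(w)=e^{-\omega^2/2}\sum_{i\text{ retained}}\sin(\omega\langle e_i,\mu\rangle)\ge ne^{-\omega^2/2}\big((1-\alpha)\sin\kappa'-\alpha-o(1)\big).$$
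The last factor is bounded below by a positive constant, because $\kappa'>\kappa$.

Gebelein's (1941) inequality states that functions of two jointly Gaussian variables with correlation $c$ have correlation at most $|c|$ in absolute value. It gives $\operatorname{Var}F(w)\le n+n^2\tau$. By Chebyshev's inequality, the error is $O(e^{\omega^2}(1/n+\tau))$. Now use (3). ∎

## D. Lower bounds in the Gaussian model

Throughout this appendix, $\mu$ is uniform on its sphere. Labels are independent of the signed points and are never altered.

Call a random tuple of vectors *invariant* if its law is unchanged when one orthogonal map is applied to all its entries. An invariant tuple can be generated from its Gram matrix by taking any realization and applying an independent Haar orthogonal map. Consequently, two invariant tuples are as close in total variation as their Gram matrices.

**Lemma D.1 (Editing a Gram matrix).** *Let $u_1,\dots,u_N\in\mathbb R^d$ be invariant, with $N\le d$ and Gram matrix $G$. From $G$ and independent randomness, choose $E\subseteq[N]$ and a positive semidefinite $\tilde G$ with $\tilde G_{ij}=G_{ij}$ whenever $i,j\notin E$. Then $u$ can be coupled with an invariant tuple $\tilde u$ that has Gram matrix $\tilde G$ and agrees with $u$ outside $E$.*

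*Proof.* Realize $G$ and $\tilde G$ by tuples in $\mathbb R^d$. Their subtuples outside $E$ have the same Gram matrix, so an orthogonal map of the second tuple makes these subtuples equal. Now apply one independent Haar orthogonal map to both tuples. ∎

**Lemma D.2 (One fresh point).** *Let $V\in\mathbb R^{n\times d}$, $\mu\in\mathbb R^d$ and $\zeta\in\mathbb R^n$ be deterministic, and let $w\sim N(\mu,I_d)$. Suppose that*
$$\|VV^\top/d-I\|_F\to0,\qquad\|V\mu/\sqrt d-\zeta\|\to0,\qquad(n+\|\zeta\|^2)/\sqrt d\to0.$$
*Then the law of $(Vw/\sqrt d,\|w\|^2)$ is within total variation $o(1)$ of $N(\zeta,I_n)\otimes\mathrm{Law}(\|w\|^2)$.*

*Proof.* The first component has law $N(V\mu/\sqrt d,VV^\top/d)$. Its Kullback–Leibler divergence from $N(\zeta,I_n)$ tends to zero by the first two assumptions.

Let $P$ be the projection onto the row space of $V$. The variable $\|(I-P)w\|^2$ is independent of $Pw$, and it is the sum of a $\chi^2_{d-n-1}$ variable and an independent variable. The $\chi^2$ density is unimodal with maximum $O(d^{-1/2})$. Translating this law by $t$ therefore changes it by $O(|t|/\sqrt d)$ in total variation. Moreover,
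$$\mathbb E\|Pw\|^2=n+\|P\mu\|^2\le n+2\|V\mu\|^2/d=o(\sqrt d).$$
So $(Vw,\|w\|^2)$ is within $o(1)$ of the independent pair $(Vw,\|(I-P)w\|^2)$, and hence of the product of its own marginals. ∎

We record two moment estimates. If the $N$ rows of $V$ are independent $N(\mu,I_d)$ vectors and $\rho\le1$, each entry of $VV^\top-dI$ has second moment $O(d)$. Thus
$$\mathbb E\|VV^\top/d-I\|_F^2=O(N^2/d),\qquad\mathbb E\|V\mu/\sqrt d-\rho\mathbf 1\|^2=N\rho/\sqrt d.\tag{4}$$
Below, $\varphi_t$ denotes the density of $N(t,1)$, and $V$ has rows $v_1,\dots,v_n$.

**Proof of Theorem 5.2(c).** It suffices to consider an arbitrary sequence with $n\to\infty$ and $n/\sqrt d\to0$. Put $\gamma=(\alpha-\alpha^\star)/2$ and $k=\lceil4n/(\gamma\eta)\rceil$. Draw $(S,W)\sim\mathcal D_\mu^{n+k}$, with signed points $v_1,\dots,v_n,w_1,\dots,w_k$.

Since $\int\max(\varphi_\rho,\varphi_{-\rho})=2\Phi(\rho)$, the function $f=(1-\alpha^\star)\max(\varphi_\rho,\varphi_{-\rho})$ is an even probability density. We can write
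$$f=(1-\alpha^\star)\varphi_\rho+\alpha^\star g$$
for a density $g$ with finite second moment.

*The attack.* Put each $i\le n$ in $E$ independently with probability $\alpha^\star$. In the Gram matrix of all $n+k$ signed points, replace $\langle v_i,w_j\rangle$ by $\sqrt d\,Q_{ij}$ for $i\in E$ and $j\le k$, keeping the matrix symmetric. Here the $Q_{ij}$ are independent with density $g$.

By (4), the edited matrix satisfies $\mathbb E\|\tilde G/d-I\|_F^2=O((n+k)^2/d)\to0$. It is therefore positive definite with probability $1-o(1)$. If it is not, make no edit. Lemma D.1 gives poisoned points $\tilde v_i$, and leaves the targets and the points outside $E$ in place. We have $|E|\le(\alpha-\gamma)n$ with probability $1-o(1)$.

*The data look clean.* The tuple $(\tilde v_1,\dots,\tilde v_n)$ is invariant and has Gram matrix $VV^\top$. So $\tilde S$ has exactly the law of $S$.

*The targets are unpredictable.* The Gram matrix of $(\tilde v_1,\dots,\tilde v_n,w_j)$ consists of $VV^\top$, $\|w_j\|^2$ and a column $\sqrt d\,u$. The vector $u$ is obtained from $Vw_j/\sqrt d$ by redrawing each coordinate from $g$ with probability $\alpha^\star$.

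By (4), the assumptions of Lemma D.2 hold in probability with $\zeta=\rho\mathbf 1$. Up to total variation $o(1)$, the vector $u$ therefore has law $f^{\otimes n}$ and is independent of $(VV^\top,\|w_j\|^2)$. Because $f$ is even, the Gram matrices of $(\tilde v,w_j)$ and $(\tilde v,-w_j)$ are within $o(1)$ in law. By invariance, so are the tuples themselves.

These are the laws of the signed data and the target's covariate under the two values of the target's label. Hence $\mathbb E\mathcal L_W(\hat\theta)\ge\frac12-o(1)$. Lemma A.1 now gives
$$\mathbb E\hat c\ge\tfrac12-\delta-\eta/2-o(1).$$
As $\tilde S$ and $S$ have the same law, this also holds on clean data, on average over $\mu$ and hence for some $\mu$. ∎

To attack the Gaussian population itself, the density $g$ must be replaced by a mixture of unit-variance Gaussians. The next lemma gives a mixture that is almost symmetric.

**Lemma D.3.** *Fix $0<\kappa_1<\kappa$. There is $\alpha'<\alpha$ such that, for all small $\rho$, there is a law $\Lambda$ with second moment $O(1)$ for which the density $f=(1-\alpha')\varphi_\rho+\alpha'(\Lambda*\varphi_0)$ satisfies*
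$$\int\big(\sqrt{f(x)}-\sqrt{f(-x)}\big)^2dx=O\big(e^{-\kappa_1^2/\rho^2}\big).$$

*Proof.* Choose $\kappa_2\in(\kappa_1,\kappa)$ and $\alpha'<\alpha$ with $(1-\alpha')\sin\kappa_2<\alpha'$. Put $L=\kappa_2/\rho$ and $\lambda_j=(j+\frac12)\pi/L$ for $j\ge0$. The functions $\sin(\lambda_jt)$ form an orthogonal basis of $L^2(0,L)$. Integration by parts gives
$$\sin(\rho t)=\sum_{j\ge0}(-1)^jc_j\sin(\lambda_jt)\quad(|t|\le L),\qquad c_j=\frac{2\rho\cos\kappa_2}{L(\lambda_j^2-\rho^2)}>0.$$
The series converges uniformly, and taking $t=L$ shows that $\sum_jc_j=\sin\kappa_2$.

Convolve this identity with the triangular density on $[-1,1]$, whose Fourier transform is $\psi(\lambda)=4\sin^2(\lambda/2)/\lambda^2$. For $|t|\le L-1$ we get
$$\psi(\rho)\sin(\rho t)=\sum_j(-1)^jc_j\psi(\lambda_j)\sin(\lambda_jt).\tag{5}$$

Let the measure $\alpha'\Lambda$ put mass $(1-\alpha')c_j\psi(\lambda_j)/\psi(\rho)$ at the point $(-1)^{j+1}\lambda_j$. For small $\rho$, these masses sum to at most $\alpha'-c$, where $c>0$ is a constant. Spread the remaining mass with density proportional to $(1+x^2)^{-2}$. Since $\lambda^2\psi(\lambda)\le4$, the second moment of $\Lambda$ is bounded. Also $f(x)\ge c'(1+x^2)^{-2}$ for a constant $c'>0$.

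Let $h(t)=\mathbb E\sin(t\zeta)$, where $\zeta\sim(1-\alpha')\delta_\rho+\alpha'\Lambda$. By (5), $h$ vanishes on $[-(L-1),L-1]$. The functions $h,h',h''$ are bounded uniformly in $\rho$. The Fourier transform of $f(x)-f(-x)$ is $2ih(t)e^{-t^2/2}$. By the lower bound on $f$ and Plancherel's theorem, the integral in the lemma is at most a constant times
$$\int(1+x^2)^2\big(f(x)-f(-x)\big)^2dx=\frac2\pi\int\Big|(1-\partial_t^2)\big(h(t)e^{-t^2/2}\big)\Big|^2dt.$$
The right side is $O\big(\int_{L-1}^\infty(1+t^4)e^{-t^2}dt\big)=O(e^{-\kappa_1^2/\rho^2})$. ∎

**Proof of Theorem 5.1(b).** It suffices to consider a sequence with $n\to\infty$, $\rho\to0$, $n/(\rho\sqrt d)\to0$ and $n\le e^{(\kappa-\gamma)^2/\rho^2}$. Apply Lemma D.3 with $\kappa_1=\kappa-\gamma/2$. Squared Hellinger distance is subadditive over products, so $f^{\otimes n}$ is within total variation $o(1)$ of its reflection.

Put each $i$ in $E$ independently with probability $\alpha'$. Draw $\zeta_i\sim\Lambda$ independently for $i\in E$, and set $\zeta_i=\rho$ otherwise. Then $\mathbb E\|\zeta\|^2=O(n)$. In the Gram matrix of $(v_1,\dots,v_n,\mu)$, replace $\langle v_i,\mu\rangle$ by $\sqrt d\,\zeta_i$ for $i\in E$.

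To check positivity, divide each $v_i$ by $\sqrt d$ and $\mu$ by $\|\mu\|$. By (4), the rescaled edited matrix has expected squared Frobenius distance $O(n^2/d+n/\|\mu\|^2)=o(1)$ from the identity. With probability $1-o(1)$, it is positive definite and $|E|\le\alpha n$. Otherwise, change nothing.

Lemma D.1 produces points $\tilde v_i$ and leaves $\mu$ in place. Their conditional law given $(\mu,S)$ defines an $\alpha$-poisoner for $\mathcal D_\mu$. The matrix $\tilde V$ with rows $\tilde v_i$ satisfies $\tilde V\tilde V^\top=VV^\top$.

Let $w\sim N(\mu,I_d)$ be a fresh signed point. By (4), the assumptions of Lemma D.2 hold in probability for $(\tilde V,\mu,\zeta)$. The vector $\zeta$ is independent of $VV^\top$. Up to total variation $o(1)$, the vector $\tilde Vw/\sqrt d$ therefore has law $f^{\otimes n}$ and is independent of $(VV^\top,\|w\|^2)$.

As in the previous proof, the invariant tuples $(\tilde v,w)$ and $(\tilde v,-w)$ are then within $o(1)$ in law. Every learner has error at least $\frac12-o(1)$ on average over $\mu$, and hence for some $\mu$. ∎
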